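# Gaussian and non-Gaussian limits of the rank experiment for density ratio estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Direct kernel estimators of a density ratio estimate the relative density from the ranks of two samples. We study the experiment generated by these ranks, for sample sizes $n\le m$ and relative densities that are bounded away from zero and lie in a Hölder ball of exponent $\beta$. For $\beta>1/2$, it is asymptotically equivalent, in Le Cam's sense, to white noise with an unobserved Brownian time change. In the same range, it is asymptotically equivalent to some Gaussian experiment if and only if $\beta>1$ or $n=o(m^\beta)$. For every $\beta>0$, it is asymptotically equivalent to the experiment with known denominator distribution if and only if $n=o(m^\beta)$ and $n^{4\beta+3}=o(m^{4\beta+2})$. As an application, the minimax rate of rank tests of fit at the least favourable null is derived for $\beta>1/2$.

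*Keywords*: density ratio; relative density; ranks; Le Cam distance; white noise.
*MSC*: 62B15; 62G07; 62G20

## 1. Introduction

Suppose that independent random samples $X_1,\ldots,X_n$ from $F_X$ and $Y_1,\ldots,Y_m$ from $F_Y$ are available, and that the ratio $g=f_X/f_Y$ of their densities is of interest. Then $g=r\circ F_Y$, where $r$ is the density of $F_Y(X_1)$, called the relative density. The kernel density ratio estimator (KDRE) of Ćwik and Mielniczuk (1989) and the beta KDRE of Igarashi (2019) both have the form

$$\widehat g(x)=\widehat r(\widehat F_{Y,m}(x)),\qquad \widehat r(u)=\frac1n\sum_{i=1}^n\mathcal K(\widehat F_{Y,m}(X_i),u),$$

where $\widehat F_{Y,m}$ is the empirical distribution function and $\mathcal K$ is a kernel. Thus $\widehat r$ is a function of the ranks. These estimators are analysed by comparison with an infeasible version, in which $F_Y$ is known. Igarashi (2019) found that using $\widehat F_{Y,m}$ changes the leading variance factor of the beta KDRE from $g/n$ to $g(1/n+g/m)$.

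Such calculations concern one estimator and one loss. Behind them are two general questions: what information do the ranks contain about $r$, and when is nothing lost by not knowing $F_Y$?

For known $F_Y$, Nussbaum (1996) gave a complete description. If $r$ is bounded away from zero and has Hölder exponent $\beta>1/2$, the experiment is asymptotically equivalent to Gaussian white noise, so all decision problems with bounded loss have the same asymptotic risks in the two models. Brown and Low (1996) and Grama and Nussbaum (1998) treated regression, and Brown and Zhang (1998) showed that the exponent $1/2$ is sharp.

For ranks, the available results are of other kinds. They include sufficiency in the Bahadur sense (Hájek (1974)), strong approximation of the empirical ROC curve (Hsieh and Turnbull (1996)), and local asymptotic normality in models with a finite-dimensional parameter of interest (Bickel and Ritov (1997) and Hoff et al. (2014)). Holzmann and Meister (2026) obtained pointwise minimax rates for a density ratio, with smoothness imposed on the ratio alone. To our knowledge, no global approximation of the nonparametric two-sample rank experiment has been given. One obstacle is that order statistics fluctuate on the root-$n$ scale, which Reiß (2008; Remark 2.7) noted for regression with an observed random design. With ranks, these fluctuations are not even observed.

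This paper answers the first question for $\beta>1/2$ and the second for all $\beta>0$, assuming that $r$ is bounded away from zero. The fluctuations survive as a hidden time change. As a result, for samples of comparable size, a Gaussian approximation exists only when $\beta>1$.

Section 2 defines the experiments, and Section 3 states the equivalence theorems. Section 4 applies them to testing, and Section 5 concludes. The proofs of the theorems are collected in the Appendix.

## 2. Rank experiment and pooled scale

For $\beta>0$, let $\|f\|_\beta$ be the usual Hölder norm on $[0,1]$, with $\beta=1$ meaning Lipschitz continuity. The symbols $\|f\|_2$ and $\|f\|_\infty$ always denote the $L^2$ and supremum norms. The following assumptions are in force throughout.

**A1.** The two samples are independent, $F_Y$ is continuous, and $F_X=R\circ F_Y$, where $R$ has density $r$ on $[0,1]$. Also, $m=m_n\ge n$ and $n\to\infty$.

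**A2.** The parameter $r$ ranges over the set $\Sigma$ of densities with $\|r-1\|_\beta\le L$ and $r\ge\kappa$, where $\beta>0$, $L>0$ and $0<\kappa<1$ are fixed.

Write $N=n+m$, $\lambda=n/N\le1/2$ and $\alpha=\min\{\beta,1\}$. Positive constants $c,C$ do not depend on $n$, $m$ or $r$, and may change between occurrences.

The *rank experiment* $\mathcal R$ consists of the sequence of labels, $X$ or $Y$, of the ordered pooled sample. Its law depends on $r$ only. The *infeasible experiment* $\mathcal O$ consists of $F_Y(X_1),\ldots,F_Y(X_n)$, a random sample from $r$.

For experiments $\mathcal E=(P_r)$ and $\mathcal F=(Q_r)$, let

$$\delta(\mathcal E,\mathcal F)=\inf_K\sup_r \mathrm{TV}(KP_r,Q_r),\qquad \Delta(\mathcal E,\mathcal F)=\max\{\delta(\mathcal E,\mathcal F),\delta(\mathcal F,\mathcal E)\},$$

where $K$ ranges over Markov kernels and TV is the total variation distance (Le Cam and Yang (2000)). We write $\mathcal E\approx\mathcal F$ if $\Delta(\mathcal E,\mathcal F)\to0$. Adding an independent uniform sample to $\mathcal O$ produces the ranks, so $\delta(\mathcal O,\mathcal R)=0$.

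*White noise with signal $f$* means the observation $dZ(t)=f(t)dt+dW(t)$, $0\le t\le1$, where $W$ is a Brownian motion. Let $\mathcal N$ be white noise with signal $2\sqrt{nr}$. Nussbaum's theorem states that $\mathcal O\approx\mathcal N$ if $\beta>1/2$.

For ranks, it is natural to use the scale of the pooled distribution, as in Behnen et al. (1983). Define

$$H_r(u)=\lambda R(u)+(1-\lambda)u,\qquad \rho_r=\frac{r}{H_r'}\circ H_r^{-1},\qquad \theta_r=2\arcsin\sqrt{\lambda\rho_r}.$$

Here $\rho_r$ is a density, whose distribution function is denoted by $T_r$. An observation at the pooled quantile $t$ is an $X$ with probability $\lambda\rho_r(t)$. Note that

$$\theta_r\circ H_r=\vartheta\circ r,\qquad\text{where }\ \vartheta(x)=2\arctan\sqrt{nx/m}.\tag{1}$$

We extend $\rho_r$ and $\theta_r$ continuously to the real line, as constants on each side of $[0,1]$.

**Lemma 1** (i). *We have $\|\rho_r\|_\beta\le C$, $\rho_r\ge c$, $\lambda\rho_r\le1-c$ and $\|\theta_r\|_\beta\le C\sqrt\lambda$. On this range, $x\mapsto2\lambda^{-1/2}\arcsin\sqrt{\lambda x}$ is bi-Lipschitz, uniformly in $\lambda$.*

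(ii). *For $r,r_0\in\Sigma$, with distribution functions $R,R_0$,*

$$\|R-R_0\|_\infty\le C\|T_r-T_{r_0}\|_\infty,\qquad \|r-r_0\|_2\le C\|\rho_r-\rho_{r_0}\|_2+C(\lambda\|R-R_0\|_\infty)^\alpha.$$

(iii). *If $\beta\le1$, every density $\rho$ with $\|\rho-1\|_\beta\le c$ equals $\rho_r$ for some $r\in\Sigma$.*

**Proof** Since $1/2\le H_r'\le1+L$ and $1-\lambda\rho_r\circ H_r=(1-\lambda)/H_r'$, part (i) follows from the chain rule. Next,

$$H_r^{-1}(t)=\frac{t-\lambda T_r(t)}{1-\lambda},\qquad r-1=\frac{\rho_r-1}{1-\lambda\rho_r}\circ H_r.$$

These identities, together with $H_r-H_{r_0}=\lambda(R-R_0)$ and $\|H_r-H_{r_0}\|_\infty\le(1+L)\|H_r^{-1}-H_{r_0}^{-1}\|_\infty$, give (ii). For (iii), use them to define $r$ from $\rho$. Then $\|r-1\|_\beta\le C\|\rho-1\|_\beta$. □

## 3. Asymptotic equivalence

### 3.1. White noise with a hidden time change

Let $B$ be a standard Brownian bridge, independent of $W$. The experiment $\mathcal W$ consists of

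$$dZ(t)=\sqrt N\,\theta_r\Big(t+\frac{B(t)}{\sqrt N}\Big)dt+dW(t),\qquad0\le t\le1,$$

where $B$ is **not** observed.

**Theorem 2** *If $\beta>1/2$, then $\mathcal R\approx\mathcal W$.*

No condition on $m/n$ is needed beyond A1. Both features of $\mathcal W$ have counterparts for the beta KDRE. First, (1) gives

$$NH_r'\,\{\vartheta'(r)\}^2=\Big\{r\Big(\frac1n+\frac rm\Big)\Big\}^{-1},$$

so the noise level corresponds to Igarashi's variance factor. Second, the $i$th of $N$ uniform order statistics has as its density the beta kernel of Chen (1999), with smoothing parameter $1/(N-1)$, at the point $(i-1)/(N-1)$. The time change is the Gaussian form of this kernel, which ranking itself applies to the data.

### 3.2. Existence of a Gaussian approximation

A *Gaussian experiment* is any family of Gaussian measures on $\mathbb R^{\mathbb N}$, with means and covariances depending on $r$ in an arbitrary way. This covers Gaussian processes with continuous paths. A *Gaussian shift* is white noise with a nonrandom signal depending on $r$.

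Let $\mathcal W_0$ be white noise with signal $\sqrt N\theta_r$. For $\beta>1$, let $\mathcal W_1$ be the Gaussian experiment

$$dZ(t)=\{\sqrt N\theta_r(t)+\theta_r'(t)B(t)\}dt+dW(t).$$

**Theorem 3** *Let $\beta>1/2$.*

(i). *If $n=o(m^\alpha)$, then $\mathcal R\approx\mathcal W_0$.*

(ii). *If $\beta>1$, then $\mathcal R\approx\mathcal W_1$. Moreover, $\mathcal R$ is asymptotically equivalent to a sequence of Gaussian shifts.*

(iii). *If $\beta\le1$ and $n/m^\beta\not\to0$, then no sequence of Gaussian experiments is asymptotically equivalent to $\mathcal R$.*

*Hence $\mathcal R$ has a Gaussian approximation if and only if $\beta>1$ or $n=o(m^\beta)$.*

The classes $\Sigma$ with $\beta\le1$ all contain the class with $\beta=1$. Therefore, when $m\asymp n$, a Gaussian approximation exists if and only if $\beta>1$, among all $\beta>0$. The obstruction is an oscillation of frequency $\sqrt N$, whose phase is made random by the time change.

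### 3.3. Equivalence to the infeasible experiment

**Theorem 4** *For any $\beta>0$, we have $\mathcal R\approx\mathcal O$ if and only if*

$$n=o(m^\beta)\qquad\text{and}\qquad n^{4\beta+3}=o(m^{4\beta+2}).\tag{2}$$

The first condition controls the time change. The second controls the relative variance inflation, of order $\lambda$, over $n^{1/(2\beta+1)}$ effective coordinates. It is the stronger of the two when $\beta>(1+\sqrt{33})/8\approx0.843$.

For $\beta=2$, which corresponds to the smoothness used for the beta KDRE, the feasible and infeasible variances agree to first order as soon as $m/n\to\infty$. The two experiments, however, are asymptotically equivalent only if $m/n^{11/10}\to\infty$. Table 1 summarizes Theorems 3 and 4.

Table 1: The rank experiment for $\beta>1/2$ and $m\asymp n^\gamma$, $\gamma\ge1$, where $\gamma_*=\max\{1/\beta,(4\beta+3)/(4\beta+2)\}$.

| Range of $\gamma$ | Gaussian approximation | Equivalent to $\mathcal O$ |
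|---|---|---|
| $\gamma\le1/\beta$ | no | no |
| $1/\beta<\gamma\le\gamma_*$ | yes | no |
| $\gamma>\gamma_*$ | yes | yes |

## 4. Application to goodness-of-fit tests

The time change can alter minimax rates. Consider testing $r=r_0$ against $\{r\in\Sigma:\|r-r_0\|_2\ge\epsilon\}$ by a possibly randomized rank test. The *total error* is the level plus the maximal type II error probability. Let

$$\epsilon_n=n^{-2\beta/(4\beta+1)}+m^{-\beta/2}.$$

**Theorem 5** *Let $\beta>1/2$ and $0<\eta<1$. There are constants $c_\eta,C_\eta>0$ such that the following hold for large $n$.*

(i). *For every $r_0\in\Sigma$ and $\epsilon=C_\eta\epsilon_n$, some rank test has total error at most $\eta$.*

(ii). *For some $r_0\in\Sigma$, depending on $n$, and $\epsilon=c_\eta\epsilon_n$, every rank test has total error at least $1-\eta$.*

The first term of $\epsilon_n$ is the classical rate for known $F_Y$ (Ingster (1987)). When $m\asymp n$, the second term dominates for $\beta<3/4$.

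## 5. Conclusion

For relative densities that are bounded away from zero and have Hölder exponent $\beta>1/2$, the two-sample rank experiment has been identified asymptotically, and the sample sizes for which it is Gaussian have been characterized. The reference sample size needed to treat $F_Y$ as known has been determined for every $\beta>0$.

Three points remain open. Assumption A2 excludes unbounded or vanishing ratios, such as that of two shifted normal densities. We have not determined whether the condition $\beta>1/2$ in Theorem 2 is necessary when $m\asymp n$. Finally, although $\mathcal W_1$ is explicit, the Gaussian shift in Theorem 3 (ii) is obtained by an existence argument.

## Appendix. Proofs

The following elementary bounds are used without comment.

- White noise laws with signals $f$ and $\tilde f$ are within TV distance $\|f-\tilde f\|_2$.
- Products of Bernoulli laws with means $\lambda x_i$ and $\lambda\tilde x_i$, in the range of Lemma 1 (i), have squared TV distance at most $C\lambda\sum_i(x_i-\tilde x_i)^2$.
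- In dimension $M$, multiplying a normal covariance matrix by $1+\eta$, $|\eta|\le1/2$, changes the law by at most $C|\eta|\sqrt M$ in TV.

When signals or means are random, we apply these bounds conditionally and then average. We also use three known results.

**(R1)** (Grama and Nussbaum (1998; (2.14))). If the likelihood ratio processes $\Lambda,\Lambda'$ of two experiments, with respect to a fixed parameter value, are realized on one probability space, then $\Delta^2\le\sup\mathrm E(\sqrt\Lambda-\sqrt{\Lambda'})^2$, the supremum being over the parameter. For products of independent factors, this expectation is subadditive.

**(R2)** (Csörgő and Révész (1978)). Uniform order statistics $U_{(1)}<\cdots<U_{(k)}$ and a Brownian bridge $B$ can be coupled so that $\max_i|U_{(i)}-i/k-k^{-1/2}B(i/k)|\le C(\log k)/k$ with probability tending to one.

**(R3)** (Grama and Nussbaum (1998; Theorem 2.1), proved in Grama and Nussbaum (2002)). Let $\xi_1,\ldots,\xi_\ell$, $\ell\ge2$, be independent and centred, with variances in $[1/A,A]$ and $\mathrm Ee^{|\xi_i|}\le A$. They can be coupled with independent centred normal variables $\zeta_i$ of the same variances so that, for every $f$ with $\|f\|_{1/2}\le A$ and every $x\ge0$,

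$$\Pr\Big(\Big|\sum_if(i/\ell)(\xi_i-\zeta_i)\Big|>x\log^2\ell\Big)\le c_1e^{-c_2x}.$$

The constants $c_1,c_2$ depend only on $A$.

The first lemma is the sample splitting argument of Nussbaum (1996).

**Lemma A.1** *Let $\Theta_1,\ldots,\Theta_J$ be subsets of the parameter set. Suppose that, for $i=1,2$ and all $j$, the restrictions of $\mathcal E_i$ and $\mathcal F_i$ to $\Theta_j$ are within $\Delta$-distance $\epsilon$. Suppose also that each of $\mathcal E_1$ and $\mathcal F_2$ yields an index $\hat\jmath$ such that $\Theta_{\hat\jmath}$ contains the parameter with probability at least $1-\epsilon$, uniformly. Then $\Delta(\mathcal E_1\otimes\mathcal E_2,\mathcal F_1\otimes\mathcal F_2)\le4\epsilon$.*

**Proof** Compute $\hat\jmath$ from $\mathcal E_1$ and apply the kernel for $\Theta_{\hat\jmath}$ to the second factor. This gives $\Delta(\mathcal E_1\otimes\mathcal E_2,\mathcal E_1\otimes\mathcal F_2)\le2\epsilon$. Repeat with $\mathcal F_2$ and the first factor. □

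For fixed $\lambda$, the next lemma is due to Grama and Nussbaum (1998). Since we need $\lambda\to0$ as well, we adapt their proof.

**Lemma A.2** *Let $1/2<\alpha\le1$, $0<\lambda\le1/2$ and $\lambda N'\to\infty$. Let $\rho$ range over the functions with $\|\rho\|_\alpha\le A$, $\rho\ge1/A$ and $\lambda\rho\le1-1/A$, for fixed $A$. Then independent Bernoulli variables with means $\lambda\rho(i/N')$, $1\le i\le N'$, are asymptotically equivalent to white noise with signal $2\sqrt{N'}\arcsin\sqrt{\lambda\rho}$.*

**Proof** Let $\nu=\lfloor\lambda N'\rfloor$, and let $k_j\asymp1/\lambda$ be the number of $i$ with $(j-1)/\nu<i/N'\le j/\nu$. Replace $\rho$ by $\rho(j/\nu)$ at these $i$ and on the corresponding intervals $((i-1)/N',i/N']$. The squared TV cost in each experiment is $O(\nu^{1-2\alpha})$. By sufficiency, it remains to compare independent observations

$$S_j\sim\mathrm{Bin}(k_j,p_j)\qquad\text{with}\qquad G_j\sim N(\sqrt{k_j}\,\theta_j,1),\qquad1\le j\le\nu,$$

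where $p_j=\lambda\rho(j/\nu)$ and $\theta_j=2\arcsin\sqrt{p_j}$.

We apply Lemma A.1 to the odd and even indices. The subsets are the supremum norm balls of radius $d=C_1(\log\nu/\nu)^{\alpha/(2\alpha+1)}$ centred at the points of a finite $d/4$-net. In either half, average $S_j/(\lambda k_j)$, or $G_j/\sqrt{\lambda k_j}$, over windows of about $\nu(\log\nu/\nu)^{1/(2\alpha+1)}$ indices. By Bernstein's inequality or the normal tail bound, and Lemma 1 (i), this estimates $\rho$ uniformly within $d/4$ with probability tending to one, if $C_1$ is large. The nearest point of the net gives $\hat\jmath$.

Now fix a centre $\rho^0$ and let $\|\rho-\rho^0\|_\infty\le d$. Put

$$f_j=\operatorname{logit}p_j-\operatorname{logit}p_j^0=O(d),\qquad\sigma_j^2=k_jp_j^0(1-p_j^0)\asymp1.$$

Taylor's formula gives $\sqrt{k_j}(\theta_j-\theta_j^0)=\sigma_jf_j+O(d^2)$. Since $\nu d^4\to0$, the Gaussian observations may be replaced by $N(\sigma_jf_j,1)$.

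Split the indices of one half into $O(d^{-1/\alpha})$ consecutive groups of size $\ell\asymp\nu d^{1/\alpha}$, so that $\ell d^2\asymp\log\nu$. On one group, the two log-likelihood ratios with respect to $\rho^0$ are

$$\log\Lambda=\sum f_j\xi_j-\frac12\sum\sigma_j^2f_j^2+O(\ell d^3),\qquad\log\Lambda'=\sum f_j\zeta_j-\frac12\sum\sigma_j^2f_j^2,$$

where $\xi_j=S_j-k_jp_j^0$ and $\zeta_j\sim N(0,\sigma_j^2)$. Also, $\mathrm E\Lambda^2+\mathrm E\Lambda'^2\le\nu^{C}$.

When the group is rescaled to $[0,1]$, the numbers $f_j/d$ are values of a function with bounded $\alpha$-Hölder norm. Thus (R3), with $x$ a large multiple of $\log\nu$, gives $|\log\Lambda-\log\Lambda'|\le Cd\log^3\nu$ outside an event whose probability is at most any prescribed negative power of $\nu$. Using the Cauchy–Schwarz inequality on that event,

$$\mathrm E(\sqrt\Lambda-\sqrt{\Lambda'})^2\le Cd^2\log^6\nu.$$

Couple the groups independently. By (R1), the squared local distance is $O(d^{2-1/\alpha}\log^6\nu)=o(1)$, uniformly in $\rho^0$. □

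**Lemma A.3** *Let $\beta<1$, let $k\ge C$ be an integer, and let $0<\epsilon\le ck^{-\beta}$. There are $r_0,r_1\in\Sigma$ whose rank laws are within TV distance $\sqrt m/k$, such that*

$$\|r_1-r_0\|_2\ge c\epsilon-C/k,\qquad\|r_1-r_0\|_\infty\le C(\epsilon+1/k).$$

**Proof** Take $r_0(u)=1+\epsilon\cos(2\pi ku)$, $G(u)=u+u(1-u)/k$ and $r_1=(r_0/G')\circ G^{-1}$. Both densities satisfy $\|r_i-1\|_\beta\le C(\epsilon k^\beta+1/k)$, so they belong to $\Sigma$. The two rank laws arise when $X$ has density $r_0$ and $Y$ is either uniform or has distribution function $G$. This gives the TV bound. The remaining bounds follow from

$$(r_1-r_0)(G(u))=\epsilon\big[\cos(2\pi ku)-\cos\{2\pi ku+2\pi u(1-u)\}\big]+O(1/k),$$

since the squared $L^2$ norm of the bracket tends to $2\int_0^1\sin^2\{\pi u(1-u)\}du>0$. □

**Proof of Theorem 2** *Step 1: random labels.* Let $\eta=n^{-1/2}\log n$ and $N_\pm=\lfloor(1\pm\eta)N\rfloor$. For $N'=N_\pm$, let $\mathcal I(N')$ be the ordered label sequence of $N'$ independent observations, each being an $X$ with probability $\lambda$ and a $Y$ otherwise. Equivalently, given uniform order statistics $U_{(i)}$, the labels are independent Bernoulli variables with means $\lambda\rho_r(U_{(i)})$.

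The numbers of $X$'s and $Y$'s have a law free of $r$. By Chebyshev's inequality, with probability tending to one they are at least $n$ and $m$ for $N_+$, and at most $n$ and $m$ for $N_-$. Deleting randomly chosen labels of each type produces the label sequence of smaller samples. Hence

$$\delta(\mathcal I(N_+),\mathcal R)\to0,\qquad\delta(\mathcal R,\mathcal I(N_-))\to0.$$

It suffices to show that $\mathcal I(N')\approx\mathcal W$ for both values of $N'$.

*Step 2: a Lipschitz time change.* Fix $1/(2\alpha)<\omega<1$ and let $M=\lceil n^\omega\rceil$. Since $\alpha>1/2$ and $N\ge n$,

$$nM^{-2\alpha}\to0,\qquad n(NM)^{-\alpha}\to0,\qquad M\eta^2\to0.\tag{A1}$$

Let $B_M$ be the linear interpolation of $B$ at the points $j/M$, and put $\tau_{N'}(t)=t+B_M(t)/\sqrt{N'}$. We have $\mathrm E\{B(t)-B_M(t)\}^2\le1/M$. Also, $\|\tau_{N'}'-1\|_\infty=O_p(\{M(\log M)/N\}^{1/2})$. Thus, with probability tending to one, $\tau_{N'}$ is an increasing bijection of $[0,1]$ with slope at most 2.

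Use the coupling (R2), and replace $U_{(i)}$ by $\tau_{N'}(i/N')$. On the event in (R2), the conditional squared TV cost is at most $C\lambda\sum_i|U_{(i)}-\tau_{N'}(i/N')|^{2\alpha}$. Its expectation over that event is at most

$$Cn\{(N^{-1}\log N)^{2\alpha}+(NM)^{-\alpha}\}\to0.$$

*Step 3: Gaussian noise.* When the slope is at most 2, the function $\rho_r\circ\tau_{N'}$ belongs to a fixed class of the type in Lemma A.2. The kernels of that lemma do not depend on the member of the class, so they can be applied without knowing $\tau_{N'}$. Hence $\mathcal I(N')$ is asymptotically equivalent to white noise with the random signal $\sqrt{N'}\,\theta_r\circ\tau_{N'}$.

*Step 4: from $N'$ to $N$.* We make four replacements, each with a cost that vanishes by (A1).

1. Replace $\tau_{N'}$ by $\tau_N$. Their laws are $(M-1)$-dimensional normal laws with covariance ratio $1+O(\eta)$, so the cost is $O(\eta\sqrt M)$.
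2. Replace the signal by its averages over the $M$ cells $((j-1)/M,j/M]$. When the slope is at most 2, the squared cost is $O(nM^{-2\alpha})$.
3. The $M$ increments of $Z/\sqrt{N'}$ are now sufficient. Given $\tau_N$, they are normal, with a mean free of $N'$ and a covariance proportional to $1/N'$. Replace $N'$ by $N$, at cost $O(\eta\sqrt M)$.
4. Undo the averaging, and replace $B_M$ by $B$. The additional squared cost is $O(nM^{-2\alpha}+n(NM)^{-\alpha})$, apart from an event of vanishing probability.

The resulting experiment is $\mathcal W$. □

**Proof of Theorem 3** (i). By Lemma 1 (i),

$$N\,\mathrm E\int_0^1\{\theta_r(t+B(t)/\sqrt N)-\theta_r(t)\}^2dt\le CnN^{-\alpha}.\tag{A2}$$

Hence $\mathcal W\approx\mathcal W_0$, and Theorem 2 applies.

(ii). With $s=B(t)/\sqrt N$, we have

$$\sqrt N\,|\theta_r(t+s)-\theta_r(t)-s\theta_r'(t)|\le C|B(t)|\big(|s|^{\min\{\beta-1,1\}}+\chi_{\{t+s\notin[0,1]\}}\big),$$

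where $\chi$ is the indicator function. The right side is free of $r$ and tends to zero in mean square, integrated over $t$. Thus $\mathcal R\approx\mathcal W\approx\mathcal W_1$.

To obtain a shift, let $\Pi_d$ be the $L^2$ projection on the span of $\cos(\pi jt)$, $0\le j<d$. The functions $\theta_r$, over all $r$ and $\lambda$, are bounded in the $\beta$-Hölder norm, and so form a relatively compact subset of the Sobolev space $H^1[0,1]$. The cosines are a complete orthogonal system in both $L^2$ and $H^1$. Therefore

$$\eta_d^2=\sup_{r,\lambda}\mathrm E\big\|\theta_r'B-\Pi_d\{(\Pi_d\theta_r)'B\}\big\|_2^2\to0\qquad(d\to\infty).$$

Replace $\theta_r'B$ by $\Pi_d\{(\Pi_d\theta_r)'B\}$ in $\mathcal W_1$, at cost $\eta_d$. The experiment then splits into two independent parts. One is a Gaussian shift on the orthogonal complement of the range of $\Pi_d$. The other is an observation

$$y\sim N(x,N^{-1}S(x)),$$

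where $x\in\mathbb R^d$ is the coefficient vector of $\Pi_d\theta_r$, and $S(x)\ge I$ is a polynomial in $x$ that does not depend on $n$ or $m$. The vector $x$ stays in a fixed compact ball.

By Nash (1956), every smooth Riemannian manifold has a smooth isometric embedding in a Euclidean space. Hence there is an embedding $\Psi:\mathbb R^d\to\mathbb R^D$ whose Jacobian satisfies $\dot\Psi^\top\dot\Psi=S^{-1}$. The normal bundle over $\mathbb R^d$ is trivial, so it has a smooth orthonormal frame $E(y)$. The map

$$\Gamma(y,v)=\Psi(y)+E(y)v$$

is a diffeomorphism from a neighbourhood of the ball times $\{0\}$ onto an open subset of $\mathbb R^D$. At $(x,0)$, it satisfies $\dot\Gamma^\top\dot\Gamma=\mathrm{diag}(S(x)^{-1},I)$.

Adjoin to $y$ an independent ancillary vector $v\sim N(0,N^{-1}I)$. By change of variables and Scheffé's lemma, $\sqrt N\{\Gamma(y,v)-\Psi(x)\}$ converges to $N(0,I)$ in TV, uniformly over the ball. Since $\Gamma$ is invertible on a set of probability tending to one, $y$ is asymptotically equivalent to the shift $N(\sqrt N\Psi(x),I)$.

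Thus, for each $d$, the experiment $\mathcal R$ is within $\eta_d+o(1)$ of a Gaussian shift. Let $d=d_n\to\infty$ sufficiently slowly.

(iii). Pass to a subsequence with $n\ge c_0m^\beta$. Let $k=\lceil\sqrt N\rceil$ and

$$\rho(t)=1+a\sqrt{(1-\lambda)/n}\,\cos(2\pi kt).$$

Then $\|\rho-1\|_\beta\le Cac_0^{-1/2}$. By Lemma 1 (iii), $\rho=\rho_{r_n}$ for some $r_n\in\Sigma$, if the constant $a>0$ is small. Let $P$ and $Q$ be the laws in $\mathcal W$ for the parameters $1$ and $r_n$. By Theorem 2, it suffices to show that $(P,Q)$ is not asymptotically equivalent to a pair of Gaussian measures.

*Moments of the likelihood ratio.* The signal under $P$ is a constant. The difference of the signals is $h_B(t)=h(t+B(t)/\sqrt N)$, where $h(t)=a\cos(2\pi kt)+O(n^{-1/2})$ on $[0,1]$. Under $P$,

$$\Lambda_n=\frac{dQ}{dP}=\mathrm E_B\exp\Big(\int h_B\,dW-\frac12\|h_B\|_2^2\Big).$$

Since $h$ is bounded, Jensen's inequality gives

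$$\sup_n\mathrm E_P\Lambda_n^z<\infty\qquad\text{for every real }z.\tag{A3}$$

For independent bridges $B_1,B_2,B_3$ and $z=2,3$, we have $\mathrm E_P\Lambda_n^z=\mathrm E\exp\sum_{i<j\le z}\langle h_{B_i},h_{B_j}\rangle$. By the Riemann–Lebesgue lemma, almost surely,

$$\langle h_{B_i},h_{B_j}\rangle\to sV_{ij},\qquad s=\frac{a^2}2,\quad V_{ij}=\int_0^1\cos\{2\pi(B_i(t)-B_j(t))\}dt.$$

Bounded convergence and an expansion in $s$ yield

$$\lim_n\big(\log\mathrm E_P\Lambda_n^3-3\log\mathrm E_P\Lambda_n^2\big)=3s^2\,\mathrm{Cov}[V_{12},V_{13}]+O(s^3).$$

The covariance equals the variance of

$$\mathrm E[V_{12}\mid B_1]=\int_0^1e^{-2\pi^2t(1-t)}\cos\{2\pi B_1(t)\}dt,$$

which is positive. Fix $a$ so small that the limit is positive.

By (A3), along a further subsequence $\Lambda_n$ converges in law, with all its moments, to some $\Lambda>0$. We have $\mathrm E\Lambda=1$ and $\mathrm E\Lambda^3>(\mathrm E\Lambda^2)^3$. A lognormal variable with mean one gives equality here. Hence $\log\Lambda$ is not normal.

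*Exclusion of Gaussian pairs.* Suppose that $(P,Q)\approx(P',Q')$, with $P'$ and $Q'$ Gaussian. Then $dQ'/dP'$ has the same limit law under $P'$. By (A3) and Hölder's inequality, for each $z>1$ and uniformly over events $A$,

$$Q'(A)\le C_zP'(A)^{1-1/z}+o(1),\qquad P'(A)\le C_zQ'(A)^{1-1/z}+o(1).\tag{A4}$$

In particular, $P'$ and $Q'$ are not singular for large $n$. By the Feldman–Hájek theorem (Bogachev (1998)), there are then sufficient coordinates $\xi_j$, independent under both laws, which are $N(0,1)$ under $P'$ and $N(\mu_j,v_j)$ under $Q'$.

For any choice $j=j_n$, (A4) shows that $(\mu_j,\log v_j)$ is bounded. Any limit point $(\mu,v)$ of $(\mu_j,v_j)$ gives a pair $N(0,1)$, $N(\mu,v)$ satisfying (A4) without the $o(1)$ terms. Taking $A=[x,\infty)$, and letting first $x$ and then $z$ tend to infinity, shows that $v=1$. Therefore $\sup_j|v_j-1|\to0$.

Consequently,

$$\log\frac{dQ'}{dP'}=c_n+\sum_j\{a_j(\xi_j^2-1)+b_j\xi_j\},\qquad\sup_j|a_j|\to0.$$

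Under $P'$, its characteristic function at a fixed $t$ is $\exp\{itc_n-t^2(1+o(1))\sum_j(a_j^2+b_j^2/2)\}$. Every limit law is thus normal, possibly degenerate. This is a contradiction. □

**Proof of Theorem 4** *Sufficiency for $\beta>1/2$.* Condition (2) says that

$$nN^{-\alpha}\to0,\qquad\lambda^2n^{1/(2\beta+1)}\to0.\tag{A5}$$

By Theorem 3 (i) and Nussbaum's theorem, it suffices to prove $\mathcal W_0\approx\mathcal N$. Each of these is equivalent to the product of two copies of itself with the signal divided by $\sqrt2$. We apply Lemma A.1 to the balls of radius $A_n$, centred at the points of a finite 1-net of $\Sigma$, for the metric

$$d(r,r_0)=n^{\beta/(2\beta+1)}\|r-r_0\|_2+\sqrt n\,\|R-R_0\|_\infty.$$

Here $A_n\to\infty$ so slowly that both quantities in (A5) still vanish after multiplication by $A_n^2$.

A half of $\mathcal N$ is asymptotically at least as informative as a sample of size $\lfloor n/2\rfloor$ from $r$. There, a boundary-corrected kernel estimator of $r$ and the empirical distribution function attain the two rates in $d$. Minimum distance fitting over the net gives $\widehat r$ with $d(r,\widehat r)=O_p(1)$, uniformly in $r$.

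By Lemma A.2, a half of $\mathcal W_0$ is asymptotically at least as informative as Bernoulli regression with $\lfloor N/2\rfloor$ design points. There, a local polynomial estimator attains the $L^2$ rate $n^{-\beta/(2\beta+1)}$ for $\rho_r$ (Tsybakov (2009; Section 1.6)), and the normalized partial sums attain the uniform rate $n^{-1/2}$ for $T_r$. Fit both by minimum distance over a sufficiently fine finite subset of $\Sigma$, and round to the net. Lemma 1 (ii) and $\alpha/2\ge\beta/(2\beta+1)$ again give $d(r,\widehat r)=O_p(1)$. This provides the indices required in Lemma A.1.

Now let $d(r,r_0)\le A_n$. Subtract the signal at $r_0$ in both experiments. In $\mathcal W_0$, also apply the unitary map $f\mapsto(f\circ H_{r_0})\sqrt{H_{r_0}'}$, which preserves the noise. The signals become

$$\sqrt{NH_{r_0}'}\,(\theta_r-\theta_{r_0})\circ H_{r_0}\qquad\text{and}\qquad2\sqrt n(\sqrt r-\sqrt{r_0}).$$

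Replacing $\theta_r\circ H_{r_0}$ by $\theta_r\circ H_r$ changes the first signal by a squared norm of at most

$$Cn(\lambda A_nn^{-1/2})^{2\alpha}\le CA_n^2nN^{-\alpha}.$$

By (1), the first signal is then $\sqrt{NH_{r_0}'}\{\vartheta(r)-\vartheta(r_0)\}$. We have $H_{r_0}'=1+O(\lambda)$ and $\sqrt N\vartheta'(x)=\sqrt{n/x}\{1+O(\lambda)\}$ for $\kappa\le x\le1+L$. So the remaining squared distance between the signals is at most

$$C\lambda^2n\|r-r_0\|_2^2\le CA_n^2\lambda^2n^{1/(2\beta+1)}.$$

Both bounds tend to zero, and they apply equally to the halves.

*Necessity for $\beta>1/2$.* If $\mathcal R\approx\mathcal O$, then $\mathcal R\approx\mathcal N$. Theorem 3 (iii) gives $n=o(m^\beta)$ for $\beta\le1$, and this is automatic for $\beta>1$.

Let $M=\lceil n^{1/(2\beta+1)}\rceil$, and suppose that $\lambda\sqrt M\ge c_0>0$ along a subsequence. We use a counting loss, as in Brown and Zhang (1998). Choose a smooth $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $\|\psi\|_2=1$. For signs $e_j=\pm1$, put

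$$r_e(u)=1+\epsilon\sum_{j=1}^Me_j\psi(Mu-j+1),\qquad\epsilon=a\sqrt{M/n}.$$

These densities belong to $\Sigma$ if $a$ is a small constant. On this subfamily, $\mathcal R\approx\mathcal W_0$. For $\beta\le1$ this is Theorem 3 (i). For $\beta>1$ it follows from Theorem 3 (ii), since $\|\theta_{r_e}'\|_\infty\le CM^{1-\beta}\to0$.

The map $H_{r_e}$ fixes the points $j/M$, and on the $j$th cell it depends only on $e_j$. Hence both $\mathcal N$ and $\mathcal W_0$ are products of $M$ identical binary Gaussian shifts. Note that $\|H_{r_e}^{-1}-\mathrm{id}\|_\infty\le C\epsilon/M$, so $r_e\circ H_{r_e}^{-1}=r_e+O(\epsilon^2)$. Also, $\sqrt N\vartheta'(1)=\sqrt{n(1-\lambda)}$. Thus the distances between the two signals on one cell are

$$2a+O(\epsilon)\ \text{ in }\mathcal N,\qquad2a\sqrt{1-\lambda}+O(\epsilon)\ \text{ in }\mathcal W_0.$$

Since $\beta>1/2$, we have $\epsilon\sqrt M\to0$. Under the uniform prior, the Bayes error probabilities $q$ in $\mathcal N$ and $q'$ in $\mathcal W_0$ for one sign therefore satisfy $q'-q\ge cM^{-1/2}$. Both are bounded away from 0 and 1.

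Let the loss be one if more than $Mq$ signs are guessed wrongly, and zero otherwise. In $\mathcal N$, the coordinatewise Bayes rule has risk tending to $1/2$. In $\mathcal W_0$, the signs are independent given the data, and the coordinatewise rule minimizes each conditional error probability. The number of errors of any rule is therefore stochastically at least $\mathrm{Bin}(M,q')$. By the central limit theorem, the Bayes risk is eventually at least $1/2+c$. This contradicts $\mathcal W_0\approx\mathcal N$.

*The case $\beta\le1/2$.* The first condition in (2) now implies the second. Suppose that it holds. Put $k=\lfloor\sqrt m\rfloor$, $l_j=\lfloor j(m+1)/k\rfloor$ and $v_j=l_j/(m+1)$. Let $V_j$ be the $l_j$th order statistic of the $F_Y(Y_i)$, with $V_0=0$ and $V_k=1$.

The ranks determine the number of $F_Y(X_i)$ in each interval $(V_{j-1},V_j]$. Draw that many uniform points on $(v_{j-1},v_j]$, and permute all the points at random. Given the $Y$'s, this is a random sample from the step density $\tilde r$ with values $\{R(V_j)-R(V_{j-1})\}/(v_j-v_{j-1})$.

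We have $\mathrm E(V_j-v_j)^2\le1/m$, and $(V_j-V_{j-1})/(v_j-v_{j-1})$ has mean one and variance $O(k/m)$. Hence $\mathrm E\|\tilde r-r\|_2^2\le C(m^{-\beta}+k/m)\le Cm^{-\beta}$. Since $r\ge\kappa$, it follows that $\delta(\mathcal R,\mathcal O)^2\le Cnm^{-\beta}\to0$.

Conversely, let $n\ge c_0m^\beta$ along a subsequence. Apply Lemma A.3 with $k=\lceil A\sqrt m\rceil$ and $\epsilon=c_1A^{-\beta}n^{-1/2}$, where $c_1$ is small and independent of $A$. For large fixed $A$, we get $\sqrt n\|r_1-r_0\|_2\ge cA^{-\beta}$ and $\|r_1-r_0\|_\infty=O(n^{-1/2})$. By the central limit theorem for the log-likelihood ratio, the two laws in $\mathcal O$ are eventually at TV distance at least $cA^{-\beta}$. The two rank laws are within $1/A$. For large $A$, this excludes equivalence. □

**Proof of Theorem 5** (i). We reject if either of two tests rejects. The empirical curve $\widehat F_{X,n}\circ\widehat F_{Y,m}^{-1}$ is a rank statistic, and estimates $R$ with error $O_p(n^{-1/2})$ in the supremum norm, uniformly over $\Sigma$. It therefore gives a test with total error at most $\eta/3$ against $\|R-R_0\|_\infty\ge C_1n^{-1/2}$.

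For the remaining alternatives, Lemma 1 and $\lambda n^{-1/2}\le N^{-1/2}$ give

$$\sqrt N\|\theta_r-\theta_{r_0}\|_2\ge c\sqrt n\|r-r_0\|_2-C\sqrt n\,\epsilon_n,$$

because $N^{-\alpha/2}\le\epsilon_n$. By Theorem 2, we may construct the second test in $\mathcal W$. Let $D=\lceil n^{2/(4\beta+1)}\rceil$, and let $V$ be the squared norm of the projection of $dZ-\sqrt N\theta_{r_0}dt$ on the polynomials of degree less than $D$.

Given $B$, the statistic $V$ is noncentral chi-square with $D$ degrees of freedom. By (A2) and Jackson's theorem, the square root of its noncentrality is

$$\sqrt N\|\theta_r-\theta_{r_0}\|_2+O_p(\sqrt nN^{-\alpha/2}+\sqrt nD^{-\beta})=\sqrt N\|\theta_r-\theta_{r_0}\|_2+O_p(\sqrt n\,\epsilon_n),$$

uniformly in $r$ and $r_0$. Also, $\sqrt D\le Cn\epsilon_n^2$. Reject when $V>D+C_2n\epsilon_n^2$. By Chebyshev's inequality, this test has total error at most $\eta/3$ if first $C_2$ and then $C_\eta$ are chosen large.

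(ii). If the first term of $\epsilon_n$ is the larger, take $r_0=1$. Ingster (1987) showed that no test in $\mathcal O$ has total error below $1-\eta$ at a small multiple of $n^{-2\beta/(4\beta+1)}$, and $\delta(\mathcal O,\mathcal R)=0$.

Otherwise $\beta<3/4$. Apply Lemma A.3 with $k=\lceil\sqrt m/\eta\rceil$ and $\epsilon=ck^{-\beta}$. The two rank laws are within $\eta$, whereas $\|r_1-r_0\|_2\ge c_\eta\epsilon_n$ for large $n$. □
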